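# Proper Sample Compression from the Primal and Dual Fat-Shattering Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample compression scheme is proper if the function it reconstructs belongs to the hypothesis class. We prove that every class of $[0,1]$-valued functions with finite fat-shattering dimension at all scales has a proper scheme of bounded size that is accurate to within $\varepsilon$ at every sample point. The scheme retains $O(d^3(d^*+\log(2/\varepsilon)))$ examples, where $d$ and $d^*$ are the primal and dual fat-shattering dimensions at scale $\varepsilon/26$. No convexity, closure or cardinality assumption is needed. The result is also new for binary classes. There the scheme is exact and retains $O(d^3d^*)$ examples, whereas the bound of Chernikov (2026) is exponential in $d$ even when $d^*$ is small. We apply it to constrained linear predictors, to functions of bounded variation, and to balls in minor-free graphs.

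## 1 Introduction

A sample compression scheme summarizes a training sample by a few of its examples, from which a predictor fitting the whole sample can be rebuilt. Littlestone and Warmuth (1986) asked whether every VC class has such a scheme of size independent of the sample. Moran and Yehudayoff (2016) showed that it does, and Hanneke, Kontorovich and Sadigurschi (2019) proved the analogue for real-valued classes of finite fat-shattering dimension. Both schemes return a vote, by majority or by median, and a vote generally lies outside the class. If the class expresses a constraint, such as sparsity or quantized weights, the constraint is lost.

Can the reconstructed predictor always be a member of the class? For binary classes this was asked by Ben-David et al. (2017). Chernikov (2026) recently answered it with a proper scheme of size $2^{O(d)}$. His scheme fixes an order on the class and recovers the first concept consistent with the sample. It repeatedly restricts the class at test points, which may lie outside the sample but can be named by sample points, and each restriction lowers the VC dimension on the sample.

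Two problems remain. The first is regression. The binary theorem extends to finite pseudo-dimension, but agnostic learnability is governed by the fat-shattering dimension, and under that assumption the first approximately consistent function cannot in general be compressed (Section 4). The second is quantitative. The improper schemes above are polynomial in the primal and dual dimensions, and both dimensions are small for most classes of interest. To our knowledge, no such bound was known for proper schemes, even in the binary case.

**Our contribution.** We settle both problems with one construction. It follows Chernikov's plan of descent through named test points, and replaces its two main steps.

(a) We show that twenty sample points, or a few bits, suffice to answer an equivalence query. Given a proposed labeling, they name either a member of the class that fits it on the sample, or a point where it differs from the target. The argument needs no order on the class, and it tolerates a margin.

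(b) We measure progress by a discounted count of separated functions, in place of a shattering dimension. A weak predictor then needs only most of its witnesses to be accurate, rather than all $2^d$ of them. This removes the exponential factor, and the approximation error does not accumulate along the descent.

## 2 Definitions and notation

Write $[n]=\{1,\dots,n\}$. Let $\mathcal X$ be any set and let $\mathcal F\subseteq[0,1]^{\mathcal X}$ be nonempty. Points $x_1,\dots,x_n$ are *$\gamma$-shattered* if there are numbers $r_1,\dots,r_n$ such that for every $\sigma\in\{\pm1\}^n$ some $g\in\mathcal F$ has $\sigma_i(g(x_i)-r_i)\ge\gamma$ for all $i$. The *fat-shattering dimension* $d(\gamma)$ is the supremum of such $n$. Exchanging points and functions defines the *dual* dimension $d^*(\gamma)$, which is finite whenever $d(\gamma/2)$ is (Kleer and Simon, 2023). For a binary class and $\gamma\le1/2$, these are the VC dimension and the dual VC dimension.

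A *compression scheme* consists of a map $\kappa$, which sends a finite labeled sample to a subset of its examples and a bit string, and a map $\rho$, which sends such a pair to a function on $\mathcal X$. Its *size* is the largest total number of examples and bits used. It is *proper* if $\rho$ takes values in $\mathcal F$. It is *uniformly $\varepsilon$-approximate* if, on every sample labeled by some $f^*\in\mathcal F$, the reconstructed function $\hat f$ satisfies $|\hat f(x)-f^*(x)|\le\varepsilon$ at every sample point $x$.

**Rounding.** Fix $\varepsilon\in(0,1)$ and put $\tau=\varepsilon/13$ and $q=\lfloor1/\tau\rfloor$. We work with the rounded class
$$\mathcal G=\{\lfloor g/\tau\rfloor: g\in\mathcal F\}\subseteq\{0,\dots,q\}^{\mathcal X},$$
and fix a preimage in $\mathcal F$ of each member of $\mathcal G$. Throughout, $d=\max\{1,d(\tau/2)\}$ and $d^*=\max\{1,d^*(\tau/2)\}$ are assumed finite, and
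$$v=10d,\qquad v^*=30d^*+\lceil2\log_2(q+6)\rceil .$$

**Ideal points.** Let $\widehat{\mathcal X}\supseteq\mathcal X$ be the compact space of ultrafilters on $\mathcal X$. Every function $g$ on $\mathcal X$ with finite range extends continuously to $\widehat{\mathcal X}$: the value $g(y)$ is the one whose preimage belongs to $y$. Since ultrafilters are closed under finite intersections, we have:

> **(R)** Given $y\in\widehat{\mathcal X}$ and finitely many functions on $\mathcal X$ with finite range, there is an $x\in\mathcal X$ at which each of them takes the same value as at $y$.

If $\mathcal X$ is finite, then $\widehat{\mathcal X}=\mathcal X$.

## 3 Main results

We state the binary case first.

**Theorem 1 (Proper compression for classification).** *Every binary class with VC dimension at most $d$ and dual VC dimension at most $d^*$, where $d,d^*\ge1$, has a proper compression scheme that reconstructs all labels of every realizable sample. It retains $k=O(d^3d^*)$ examples and $O(k\log k)$ bits.*

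The dual VC dimension is less than $2^{d+1}$ (Assouad, 1983), so $k=O(d^32^d)$ in the worst case. Chernikov's scheme retains $O(d^54^d)$ examples. The factor $d^*$ cannot be replaced by a polynomial in $d$, because some classes of VC dimension $d$ force every proper scheme to retain $2^{\Omega(d)}$ examples (arXiv:2612.44200).

Theorem 1 is a special case of our result for regression.

**Theorem 2 (Proper compression for regression).** *Let $\mathcal F\subseteq[0,1]^{\mathcal X}$ and $\varepsilon\in(0,1)$. Suppose that the primal and dual fat-shattering dimensions at scale $\varepsilon/26$ are at most $d$ and $d^*$, where $d,d^*\ge1$. Then $\mathcal F$ has a proper, uniformly $\varepsilon$-approximate compression scheme that retains*
$$k=O\big(d^3\,(d^*+\log(2/\varepsilon))\big)$$
*examples and $O(k\log k)$ bits. The implied constants are universal.*

The reconstruction reads the retained labels only through their rounded values, which could be sent as $O(k\log(2/\varepsilon))$ further bits. This has two consequences.

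First, the theorem applies to arbitrary labeled samples. For any $p\in[1,\infty]$, choose $f^*\in\mathcal F$ whose residuals have normalized $\ell_p$ norm within $\varepsilon$ of the infimum, and compress its values. The reconstruction is a member of $\mathcal F$ that is within $2\varepsilon$ of the infimum.

Second, in this label-free form the theorem has a converse. Suppose such a scheme has size $s$, and $n$ points are $\gamma$-shattered with $\gamma>\varepsilon$. The $2^n$ witnesses need distinct messages, so $2^n\le(n+1)^s2^{s+1}$. Hence bounded label-free proper schemes exist for every $\varepsilon$ exactly when $d(\gamma)$ is finite for every $\gamma$.

We make no claim about running time, and we do not know whether the exponents in Theorem 2 are optimal.

The main tool concerns proposed labelings that may abstain.

**Definition 3.** A *query* is a function $h:\mathcal X\to\{0,\dots,q+5\}\cup\{\star\}$. Its domain is $\operatorname{dom}h=\{y\in\widehat{\mathcal X}:h(y)\ne\star\}$.

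**Theorem 4 (Answering a query).** *There is an integer $K=O((v+v^*)^6)$ and, for every query $h$, a map*
$$\operatorname{Ans}_h:\mathcal X^{20}\sqcup[K]\to\mathcal G\sqcup\widehat{\mathcal X}$$
*with the following property. For every nonempty finite $B\subseteq\mathcal X\cap\operatorname{dom}h$ and every $f\in\mathcal G$, some key $z\in B^{20}\sqcup[K]$ has an answer $\operatorname{Ans}_h(z)$ that is either*

1. *a function $c\in\mathcal G$ with $|c-h|\le7$ on $B$, or*
2. *a point $y\in\operatorname{dom}h$ with $|f(y)-h(y)|\ge6$.*

The map $\operatorname{Ans}_h$ depends on neither $B$ nor $f$, so the reconstruction can evaluate it. Applications of Theorems 1 and 2 appear in Sections 8 and 9.

## 4 Related work

The binary scheme of Moran and Yehudayoff (2016) retains $O(dd^*)$ examples, and Cai et al. (2026) achieved $O(d^2\log^2d)$. Both are improper. Before Chernikov's theorem, proper schemes were known for structured families, including maximum classes (Floyd and Warmuth, 1995), extremal classes (Moran and Warmuth, 2016), and balls in several families of graphs (Chalopin et al., 2023; Bourneuf et al., 2026).

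For real-valued classes, David, Moran and Yehudayoff (2016) gave schemes that control the average error. Under that criterion properness is easy, since one can run empirical risk minimization on a representative subsample. Uniform approximation was obtained by Hanneke, Kontorovich and Sadigurschi (2019), and extended to the agnostic setting by Attias et al. (2024), in both cases through medians.

Applying Chernikov's theorem to subgraphs gives proper approximate schemes for classes of finite pseudo-dimension. His stronger conclusion, that the first consistent concept can be recovered, fails under a fat-shattering assumption. To see this, let $\mathcal X=[n]$, order the functions $\varepsilon+\delta\mathbf 1_A$ by decreasing $|A|$, and put the zero function last. The fat-shattering dimension is at most $1$ at every scale above $\delta/2$. Yet the first function within $\varepsilon$ of zero on $B$ is $\varepsilon+\delta\mathbf 1_{\mathcal X\setminus B}$, and it determines $B$.

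Our proof uses the following earlier ideas.

- From Chernikov (2026) we take the descent through named test points, the majority votes that abstain, and the observation that a sample which rules out many nearly disjoint error sets can carry information. His device of indicating a level by two points that first differ there is used in Lemma 9.
- Combining the minimax theorem with sampling in the dual class is due to Moran and Yehudayoff. The real-valued form, in which a weak hypothesis is close to the target on most points and sparsification costs a little accuracy, is due to Hanneke, Kontorovich and Sadigurschi. Section 5 proves the version we need from the disambiguation lemma of Alon et al. (2021), which Aiyer et al. (2026) also apply to real-valued classes.
- Our separated sets are a form of the separating trees of Mendelson and Vershynin (2003).
- Predicting the label that preserves the richness of the class appears in Hanneke (2012). Cai et al. (2026) use a related potential, the entropy of a partition into cells.

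## 5 Sampling with a Margin

A *partial class* on a set $\Omega$ is a set $H\subseteq\{0,1,\star\}^\Omega$. It shatters $A\subseteq\Omega$ if its restrictions to $A$ include all of $\{0,1\}^A$, and its VC dimension is defined accordingly. For finite $\Omega$, let $\operatorname{sh}(H)$ be the number of shattered sets. Thus $\operatorname{sh}(\emptyset)=0$, and $\operatorname{sh}(H)\ge1$ for nonempty $H$. Put $H_{\omega,b}=\{e\in H:e(\omega)=b\}$. Then
$$\operatorname{sh}(H)\ge\operatorname{sh}(H_{\omega,0})+\operatorname{sh}(H_{\omega,1}).\tag{1}$$
Indeed, a set $A$ shattered by either subclass omits $\omega$ and is shattered by $H$. If both subclasses shatter $A$, then $H$ also shatters $A\cup\{\omega\}$.

**Lemma 5 (Alon et al., 2021).** *Let $|\Omega|=n$ and let $H$ have VC dimension at most $w$, where $1\le w\le n$. There is a set $\bar H\subseteq\{0,1\}^\Omega$ with $\ln|\bar H|\le2w\ln^2(\mathrm en/w)$ such that each $e\in H$ agrees with some member of $\bar H$ wherever $e\ne\star$.*

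*Proof.* Given $e$, scan $\Omega$ in a fixed order while keeping a subclass $H'\ni e$, initially $H$. At $\omega$, predict the bit $b$ maximizing $\operatorname{sh}(H'_{\omega,b})$, with ties going to $0$. If $e(\omega)=1-b$, correct the prediction and replace $H'$ by $H'_{\omega,1-b}$.

By (1), each correction at least halves $\operatorname{sh}(H')$. Since $\operatorname{sh}(H)\le(\mathrm en/w)^w$, there are at most $M=w\log_2(\mathrm en/w)$ corrections. The corrected string agrees with $e$ where required, and it is determined by the positions of the corrections. As $M\ge w$, there are at most $(\mathrm en/w)^M$ such sets of positions. ∎

Put $\Delta(u)=2\ln(2\mathrm eu)/\sqrt u$.

**Lemma 6.** *Let $H$ be a nonempty partial class of VC dimension at most $w$ on a finite set, where $w\ge1$. Let $\mu_n$ be the empirical measure of $n\ge w$ independent draws from a distribution $\mu$. Then*
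$$\mathbb E\max_{e\in H}\big[\mu(e=1)-\mu_n(e\ne0)\big]\le\Delta(n/w),\tag{2}$$
$$\mathbb E\max_{e\in H}\big[\mu_n(e=1)-\mu(e\ne0)\big]\le\Delta(n/w).\tag{3}$$

*Proof.* Draw $\omega_1,\dots,\omega_{2n}$ independently from $\mu$. By Jensen's inequality, both left sides are at most
$$\mathbb E\max_{e\in H}\frac1n\sum_{i=1}^n\big(\mathbf 1[e(\omega_i)=1]-\mathbf 1[e(\omega_{n+i})\ne0]\big).$$
This expectation is unchanged if each pair $(\omega_i,\omega_{n+i})$ is swapped according to an independent uniform sign $\sigma_i$. Fix the $2n$ points, and apply Lemma 5 to the class induced on their positions. The completion $\bar e$ of $e$ satisfies $\mathbf 1[e=1]\le\bar e\le\mathbf 1[e\ne0]$. So the expectation over the swaps is at most
$$\mathbb E_\sigma\max_{\bar e\in\bar H}\frac1n\sum_{i=1}^n\sigma_i\big(\bar e(i)-\bar e(n+i)\big)\le\sqrt{\frac{2\ln|\bar H|}{n}}\le\Delta(n/w),$$
by the maximal inequality for finitely many sub-Gaussian variables. ∎

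We apply Lemma 6 to the following classes. Given $A\subseteq\widehat{\mathcal X}$, a function $g:A\to\{0,\dots,q+5\}$ and an integer $a\ge0$, define a matrix on $\mathcal G\times A$ by
$$E_{g,a}(c,y)=\begin{cases}0&\text{if }|c(y)-g(y)|\le a,\\ \star&\text{if }|c(y)-g(y)|=a+1,\\ 1&\text{if }|c(y)-g(y)|\ge a+2.\end{cases}$$

**Lemma 7.** *The rows of $E_{g,a}$ form a partial class of VC dimension at most $v$. Its columns form a partial class of VC dimension at most $v^*$.*

*Proof.* A rounded value at most $b$ comes from a real value below $(b+1)\tau$. A rounded value at least $b+2$ comes from a real value at least $(b+2)\tau$. Hence shattering by $\mathcal G$ across integer gaps of width $2$ implies $(\tau/2)$-shattering by $\mathcal F$, and likewise in the dual. By (R), this remains true when ideal points are involved.

Suppose that the rows shatter a set of $n=10d$ points, and choose $2^n$ witnesses. For a witness $c$, let $U_c$ be the set of these points where $c\ge g+a+2$, and let $L_c$ be the set where $c\le g-a-2$. On the shattered set, $c\le g+a$ outside $U_c$. The sets $U_c$ therefore form a family of VC dimension at most $d$, and by symmetry so do the sets $L_c$. The union $U_c\cup L_c$ takes $2^n$ values, so Sauer's lemma gives $2^{10d}\le(10\mathrm e)^{2d}$. This is false.

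Suppose that the columns shatter $n\ge30d^*$ functions. Group the $2^n$ witnessing points by their value of $g$. Within a group the thresholds are constant, so the same argument applies in the dual and gives
$$2^n\le(q+6)(\mathrm en/d^*)^{2d^*}\le(q+6)\,2^{n/2}.$$
Here we used $(\mathrm eu)^2\le2^{u/2}$ for $u\ge30$. Thus $n\le2\log_2(q+6)$. ∎

## 6 Answering a Query with Twenty Points

Let $t_0=C_1(v+v^*)^2$, where $C_1$ is a universal integer large enough that $t_0\ge4$ and
$$\Delta(t^3/w)\le\frac1{2t}\qquad\text{for all }t\ge t_0\text{ and }w\in\{v,v^*\}.\tag{4}$$
Such a constant exists because (4) follows from $4\sqrt w\ln(2\mathrm et^3)\le\sqrt t$. Put $K=t_0^3$.

At each level $t$, either the class contains a long list of functions whose errors rarely overlap, or a list of equally many points refutes the whole class.

**Lemma 8.** *For every query $h$ and every integer $t\ge t_0$, at least one of the following exists.*

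- *A* candidate list*: functions $c_1,\dots,c_{t^3}\in\mathcal G$ such that, at each $x\in\mathcal X\cap\operatorname{dom}h$, at most $t^2$ indices $i$ have $|c_i(x)-h(x)|\ge8$.*
- *A* test list*: points $y_1,\dots,y_{t^3}\in\operatorname{dom}h$ such that every $c\in\mathcal G$ has $|c(y_i)-h(y_i)|\ge6$ for some $i$.*

*Repetitions are allowed in both lists.*

*Proof.* If $\operatorname{dom}h$ is empty, any list of $t^3$ functions is a candidate list. Suppose that it is nonempty and that no test list exists. Then the open sets
$$\{(y_i)_i:|c(y_i)-h(y_i)|\le5\text{ for all }i\},\qquad c\in\mathcal G,$$
cover the compact space $(\operatorname{dom}h)^{t^3}$. Choose a finite $\mathcal G_0\subseteq\mathcal G$ giving a subcover. Choose a finite $A\subseteq\mathcal X\cap\operatorname{dom}h$ that realizes every joint value taken by $h$ and the members of $\mathcal G_0$ on $\mathcal X\cap\operatorname{dom}h$.

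Let $D$ be any distribution on $A$. Apply (2) and (4) to the rows of $E_{h,5}$. This gives $t^3$ points such that every $c\in\mathcal G_0$ within $5$ of $h$ on all of them satisfies
$$D(|c-h|\ge7)\le\frac1{2t}.$$
Such a $c$ exists by the choice of $\mathcal G_0$.

By the minimax theorem, there is a distribution $\mu$ on $\mathcal G_0$ with $\mu\{c:|c(x)-h(x)|\ge7\}\le1/(2t)$ for every $x\in A$. Apply (3) and (4) to the columns of $E_{h,6}$. This gives $t^3$ functions from $\mathcal G_0$ of which, at each $x\in A$, at most a $1/t$ fraction differ from $h$ by $8$ or more. By the choice of $A$, they form a candidate list. ∎

The lists may be arbitrarily long, so a position in them cannot be sent as side information. The next lemma lets sample points carry it.

**Lemma 9.** *For $t=1,2,\dots$, let $\psi_t$ be any map from $\mathcal X$ to the subsets of $[t^3]$. There is a map $\Gamma:\mathcal X^{20}\to\{1,2,\dots\}$ such that, for every finite $B\subseteq\mathcal X$ and every $t\ge2$,*
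$$|\{\psi_t(b):b\in B\}|\ge t\quad\Longrightarrow\quad[t^5]\subseteq\Gamma(B^{20}).$$

*Proof.* The map $\Psi_s=(\psi_1,\dots,\psi_s)$ takes values in a set $U_s$ of size at most $2^{s^4}$. We first find, for each $s$, a coloring $\chi_s$ of $U_s^{18}$ by positive integers such that
$$[t^5]\subseteq\chi_s(T^{18})\quad\text{whenever }T\subseteq U_s\text{ and }|T|=t\ge\max\{s,2\}.\tag{5}$$
Color the tuples independently, using color $a$ with probability $1/(a(a+1))$. A color $a\le t^5$ has probability at least $1/(2t^{10})$, so it is absent from $T^{18}$ with probability at most $\exp(-t^8/2)$. For a given $t$ there are at most $2^{t^5}t^5\le\exp(2t^5)$ pairs $(T,a)$. Hence (5) fails with probability at most
$$\sum_{t\ge2}\exp(2t^5-t^8/2)\le\sum_{t\ge2}\exp(-2t^5)<1.$$

Fix such colorings, and define
$$\Gamma(x,x',x_1,\dots,x_{18})=\chi_s\big(\Psi_s(x_1),\dots,\Psi_s(x_{18})\big),$$
where $s$ is the least index with $\psi_s(x)\ne\psi_s(x')$. If there is no such index, let the value be $1$.

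Now let $B$ and $t$ satisfy the hypothesis, and let $\Psi_0$ be constant. The numbers $|\Psi_s(B)|$, for $0\le s\le t$, are nondecreasing. They start at $1$ and end at a value of at least $t$. Let $s\le t$ be the last index at which they increase. Then some $x,x'\in B$ first differ at level $s$, and $|\Psi_s(B)|=|\Psi_t(B)|\ge t$. Apply (5) to a $t$-element subset of $\Psi_s(B)$. ∎

*Proof of Theorem 4.* Fix $h$. For each $t\ge t_0$, fix a list $\Lambda_t$ given by Lemma 8. Concatenate $\Lambda_{t_0},\Lambda_{t_0+1},\dots$ into one sequence $o_1,o_2,\dots$.

If $\Lambda_t=(c_i)_i$ is a candidate list and $x\in\mathcal X\cap\operatorname{dom}h$, put
$$\psi_t(x)=\{i:|c_i(x)-h(x)|\ge8\}.$$
In all other cases, including $t<t_0$, put $\psi_t(x)=\emptyset$. Let $\Gamma$ be given by Lemma 9. Define $\operatorname{Ans}_h(z)=o_z$ for $z\in[K]$, and $\operatorname{Ans}_h(z)=o_{\Gamma(z)}$ for $z\in\mathcal X^{20}$.

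Given $B$ and $f$, call a level $t\ge t_0$ *successful* if $\Lambda_t$ contains an answer of type 1 or 2. A level with a test list is always successful. At an unsuccessful level, therefore, the sets $\psi_t(b)$ for $b\in B$ cover $[t^3]$. Each has at most $t^2$ elements, so at least $t$ of them are distinct. In particular, every level above $|B|$ is successful.

Let $t$ be the first successful level. If $t=t_0$, a key in $[K]$ gives the required answer. Otherwise level $t-1$ is unsuccessful, and Lemma 9 gives $[(t-1)^5]\subseteq\Gamma(B^{20})$. The required answer has position at most $t^4$ in the sequence, and $t^4\le(t-1)^5$ because $t\ge5$. ∎

## 7 From Queries to Compression

Fix a nonempty sample with point set $B$, labeled by $f^*\in\mathcal F$, and put $f=\lfloor f^*/\tau\rfloor$. We seek a briefly describable query that is defined on $B$ and accurate there. We also want it to be accurate, wherever it is defined, at every point that its own answers can name. Theorem 4 must then return a member of the class.

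### 7.1 Separated Sets

For $S\subseteq B$, define the *$S$-separated* subsets of $\mathcal G$ inductively. Every set with at most one element is $S$-separated. If $P_0$ and $P_1$ are $S$-separated, and some $x\in S$ satisfies
$$|c(x)-f(x)|\le2\ \text{ for all }c\in P_0,\qquad|c(x)-f(x)|\ge4\ \text{ for all }c\in P_1,$$
then $P_0\cup P_1$ is $S$-separated. By induction, a subset of an $S$-separated set is $S$-separated. The property is also preserved when $S$ is enlarged.

For $\mathcal Z\subseteq\mathcal G$, let $N(\mathcal Z,S)$ be the largest size of an $S$-separated subset of $\mathcal Z$. This number depends on the sample only through $S$ and $f|_S$. Put $\lambda=1.1$.

**Lemma 10.** $N(\mathcal Z,S)\le\lambda^{34v+|S|/2}$.

*Proof.* For an $S$-separated set $P$, let $H_P$ consist of the corresponding rows of $E_{f,2}$, restricted to $S$. Induction using (1) gives $|P|\le\operatorname{sh}(H_P)$. By Lemma 7,
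$$\operatorname{sh}(H_P)\le\sum_{i\le v}\binom{|S|}{i}\le25^v\Big(1+\frac1{25}\Big)^{|S|}.$$
Finally, $25\le\lambda^{34}$ and $1.04\le\lambda^{1/2}$. ∎

For a subclass $\mathcal Z$ containing $f$, define the potential
$$\Phi(\mathcal Z)=\max_{S\subseteq B}N(\mathcal Z,S)\,\lambda^{-|S|}.$$
The choice $S=\emptyset$ and Lemma 10 give
$$1\le\Phi(\mathcal Z)\le\lambda^{34v}.\tag{6}$$

Call a pair $(S,P)$ *heavy* for $\mathcal Z$ if $S\subseteq B$, the set $P\subseteq\mathcal Z$ is $S$-separated, and $|P|\lambda^{-|S|}\ge\Phi(\mathcal Z)/\lambda$. Every heavy pair satisfies
$$|S|\le70v\qquad\text{and}\qquad|P|\le N(\mathcal Z,S)\le\lambda|P|.\tag{7}$$
The first bound holds because $\lambda^{-1}\le|P|\lambda^{-|S|}\le\lambda^{34v-|S|/2}$. The last holds because $N(\mathcal Z,S)\lambda^{-|S|}\le\Phi(\mathcal Z)$.

### 7.2 Votes and Names

Fix a universal positive integer $C_0$ with $\Delta(C_0)\le1/20$, and put $R=C_0v^*$. An *ensemble* is a sequence $\mathbf S=(S_1,\dots,S_R)$ of subsets of $B$, each of size at most $70v$.

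For $x\in\mathcal X$ and $u\in\{0,\dots,q\}$, let $\mathcal Z[x,u]=\{c\in\mathcal Z:|c(x)-u|\le2\}$. Say that $S_i$ *supports* $u$ at $x$ if
$$N(\mathcal Z[x,u],S_i)\ge\tfrac23N(\mathcal Z,S_i).$$
Let $\Sigma(x)$ be the set of values supported at $x$ by more than $R/2$ members of the ensemble. Define the query
$$h_{\mathcal Z,\mathbf S}(x)=\begin{cases}\min\Sigma(x)+5&\text{if }\Sigma(x)\ne\emptyset\text{ and }\max\Sigma(x)-\min\Sigma(x)\le10,\\ \star&\text{otherwise.}\end{cases}$$
When its value at $x$ is not $\star$, that value is within $5$ of every member of $\Sigma(x)$.

A *name* is a pair $(\mathbf S,z)$ consisting of an ensemble and a key $z\in B^{20}\sqcup[K]$. Its *value relative to $\mathcal Z$* is $\operatorname{Ans}_h(z)$, where $h=h_{\mathcal Z,\mathbf S}$. The value is determined by $\mathcal Z$, the name, and the labels of the points in the name. No other knowledge of the sample is needed.

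Let $Y(\mathcal Z)\subseteq\widehat{\mathcal X}$ consist of $B$ and all points that are values of names relative to $\mathcal Z$. This set is finite. For $Q\subseteq Y(\mathcal Z)$, put
$$\mathcal Z_Q=\{c\in\mathcal Z:c=f\text{ on }Q\}.$$

**Lemma 11.** *Let $f\in\mathcal Z\subseteq\mathcal G$. At least one of the following holds.*

*(a) The value of some name relative to $\mathcal Z$ is a function $c\in\mathcal G$ with $|c-f|\le12$ on $B$.*

*(b) Some $Q\subseteq Y(\mathcal Z)$ with $|Q|\le C_0v$ has $\Phi(\mathcal Z_Q)<\Phi(\mathcal Z)/\lambda$.*

*Proof.* Suppose that (b) fails, and write $Y=Y(\mathcal Z)$. For a nonempty finite $P\subseteq\mathcal G$, let $\operatorname{err}_a(P,y)$ be the fraction of $c\in P$ with $|c(y)-f(y)|\ge a$.

*Step 1: weak predictors.* Let $D$ be a distribution on $Y$. Apply (2) to the rows of $E_{f,0}$. This gives $Q\subseteq Y$ with $|Q|\le C_0v$ such that
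$$D(|c-f|\ge2)\le1/20\qquad\text{for every }c\in\mathcal Z_Q.$$
Choose $S$ and an $S$-separated $P\subseteq\mathcal Z_Q$ attaining $\Phi(\mathcal Z_Q)$. Since (b) fails, $(S,P)$ is heavy for $\mathcal Z$. It satisfies $\mathbb E_{y\sim D}\operatorname{err}_2(P,y)\le1/20$.

Heavy pairs give only finitely many vectors $(\operatorname{err}_2(P,y))_{y\in Y}$, because $Y$ is finite and $|P|$ is bounded. By the minimax theorem, there is a finitely supported distribution $\pi$ on heavy pairs with
$$\mathbb E_\pi\operatorname{err}_2(P,y)\le1/20\qquad\text{for every }y\in Y.$$

*Step 2: sparsification.* Independently for $i\in[R]$, draw $(S_i,P_i)$ from $\pi$ and then draw $c_i$ uniformly from $P_i$. The functions $c_i$ are i.i.d. Applying (3) to the columns of $E_{f,1}$ gives
$$\mathbb E\max_{y\in Y}\frac1R\sum_{i=1}^R\mathbf 1\big[|c_i(y)-f(y)|\ge3\big]\le\frac1{20}+\Delta(C_0)\le\frac1{10}.$$
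Condition on the pairs. By Jensen's inequality, moving the expectation over the $c_i$ inside the maximum does not increase the left side. Hence there are heavy pairs $(S_1,P_1),\dots,(S_R,P_R)$ with
$$\frac1R\sum_{i=1}^R\operatorname{err}_3(P_i,y)\le\frac1{10}\qquad\text{for every }y\in Y.\tag{8}$$
By (7), $\mathbf S=(S_1,\dots,S_R)$ is an ensemble. Let $h=h_{\mathcal Z,\mathbf S}$.

*Step 3: $h$ is accurate on $Y\cap\operatorname{dom}h$.* Let $y\in Y$. By (R), choose $x\in\mathcal X$ at which $f$, $h$ and all members of $P_1,\dots,P_R$ take the same values as at $y$. If $y\in\mathcal X$, take $x=y$.

By (8) and Markov's inequality, at least $3R/5$ indices $i$ have $\operatorname{err}_3(P_i,x)\le1/4$. For each of them, $P_i\cap\mathcal Z[x,f(x)]$ is $S_i$-separated, and (7) gives
$$N(\mathcal Z[x,f(x)],S_i)\ge\frac34|P_i|\ge\frac{3}{4\lambda}N(\mathcal Z,S_i)\ge\frac23N(\mathcal Z,S_i).$$
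Thus $f(x)\in\Sigma(x)$. It follows that
$$|h(y)-f(y)|\le5\qquad\text{for every }y\in Y\cap\operatorname{dom}h.\tag{9}$$

*Step 4: $h$ is defined on $B$.* Let $b\in B$. Step 3 shows that $f(b)\in\Sigma(b)$. Suppose that some $u\in\Sigma(b)$ has $|u-f(b)|\ge6$. Two majorities intersect, so some $S_i$ supports both $f(b)$ and $u$ at $b$.

At the point $b$, members of $\mathcal Z[b,f(b)]$ are within $2$ of $f$, and members of $\mathcal Z[b,u]$ differ from $f$ by at least $4$. Take a largest $S_i$-separated subset of each. Their union is $(S_i\cup\{b\})$-separated and has size at least $\frac43N(\mathcal Z,S_i)\ge\frac43|P_i|$. Since $(S_i,P_i)$ is heavy,
$$\Phi(\mathcal Z)\ge\frac43|P_i|\lambda^{-|S_i|-1}\ge\frac{4}{3\lambda^2}\Phi(\mathcal Z)>\Phi(\mathcal Z),$$
a contradiction. So $\Sigma(b)\subseteq[f(b)-5,f(b)+5]$, and $b\in\operatorname{dom}h$.

*Step 5: the answer.* By Step 4, Theorem 4 applies to $h$, $B$ and $f$. Let $z$ be the key it provides. An answer of type 2 would be the value of the name $(\mathbf S,z)$, so it would belong to $Y$ and contradict (9). The answer is therefore a function $c\in\mathcal G$ with $|c-h|\le7$ on $B$. Together with (9), this gives (a). ∎

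### 7.3 The Scheme

> **Algorithm** `Compress`$(B,f)$
>
> 1. Set $\mathcal Z\leftarrow\mathcal G$.
> 2. If some name satisfies Lemma 11(a) for $\mathcal Z$, write that name and stop.
> 3. Otherwise choose $Q$ as in Lemma 11(b). Write each $y\in Q$, as an example if $y\in B$ and as a name otherwise, followed by the value $f(y)$. Mark the end of the round.
> 4. Set $\mathcal Z\leftarrow\mathcal Z_Q$ and return to step 2.

*Proof of Theorem 2.* The compressor chooses any $f^*\in\mathcal F$ consistent with the sample and runs `Compress`. The subclass $\mathcal Z$ always contains $f$. Each execution of steps 3 and 4 divides the potential by more than $\lambda$, so by (6) there are at most $34v$ such rounds.

The reconstruction starts from $\mathcal Z=\mathcal G$. In each round it evaluates the names relative to the current $\mathcal Z$. This recovers $Q$ and $f|_Q$, and hence $\mathcal Z_Q$. It then evaluates the final name to obtain $c\in\mathcal G$, and returns the fixed preimage $\hat f\in\mathcal F$ of $c$. On any other message it returns a fixed member of $\mathcal F$. The scheme is therefore proper. On $B$, the rounded values of $\hat f$ and $f^*$ differ by at most $12$, so $|\hat f-f^*|<13\tau=\varepsilon$.

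To bound the size, regard the message as a string of tokens, each either a labeled example or a symbol from a fixed finite alphabet. An ensemble takes $O(vv^*)$ tokens. A key takes $20$ examples or $O(\log(v+v^*))$ bits. A value $f(y)$ takes $O(\log(q+1))=O(v^*)$ bits. The message describes at most $34C_0v^2$ points and one final name, so its length is at most
$$k=O(v^3v^*)=O\big(d^3(d^*+\log(2/\varepsilon))\big).$$
Retain the set of examples that occur in the string, and sort it by a fixed linear order on $\mathcal X$. The string is then specified by $O(k\log k)$ bits. ∎

*Proof of Theorem 1.* Apply Theorem 2 with $\varepsilon=1/2$. The fat-shattering dimensions at scale $1/52$ are the VC dimensions. The reconstructed function belongs to the class, so it is binary. It is within $1/2$ of every label, so it reproduces every label. ∎

## 8 Proper compression for constrained regression

An improper scheme for a class also compresses each of its subclasses. A proper scheme need not remain proper for a subclass. The dimensions in Theorem 2 do pass to subclasses, so the theorem permits arbitrary constraints.

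**Corollary 12.** *Let $W$ and $\mathcal X$ be nonempty subsets of the unit ball of a real Hilbert space. The class $\{x\mapsto(1+\langle w,x\rangle)/2:w\in W\}$ has a proper, uniformly $\varepsilon$-approximate compression scheme of size $O(\varepsilon^{-8}\log(2/\varepsilon))$.*

*Proof.* Suppose that $x_1,\dots,x_n$ are $\gamma$-shattered. Summing the shattering inequalities and averaging over the signs gives
$$n\gamma\le\tfrac12\,\mathbb E\Big\|\sum_i\sigma_ix_i\Big\|\le\tfrac12\sqrt n.$$
So $d(\gamma)\le1/(4\gamma^2)$. By symmetry the same bound holds for $d^*(\gamma)$. Apply Theorem 2. ∎

The bound does not depend on the dimension of the space or on $W$, which may be discrete or nonconvex. The pseudo-dimension of such a class can be infinite.

**Corollary 13.** *Every nonempty class of functions $[0,1]\to[0,1]$ of total variation at most $1$ has a proper, uniformly $\varepsilon$-approximate compression scheme of size $O(\varepsilon^{-3}\log^2(2/\varepsilon))$.*

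*Proof.* Such a class has $d(\gamma)\le1+1/(2\gamma)$ (Anthony and Bartlett, 1999, Theorem 11.12). It also has $d^*(\gamma)=O(\log(1/\gamma))$ for $\gamma\le1/2$ (Hanneke, Kontorovich and Sadigurschi, 2019). Apply Theorem 2. ∎

## 9 Proper compression for balls in minor-free graphs

The balls of a graph, with arbitrary centers and radii, form a binary class on its vertices. Bourneuf et al. (2026) gave proper schemes of size $O(t\log t)$ for graphs of treewidth at most $t$. For graphs that exclude a $K_t$ minor, Chernikov's theorem gives size $2^{O(t)}$. Theorem 1 makes this polynomial.

**Corollary 14.** *For $t\ge3$, the balls of every finite $K_t$-minor-free graph have a proper compression scheme of size $O(t^4\log t)$.*

*Proof.* The balls of a $K_t$-minor-free graph have VC dimension at most $t-1$ (Bousquet and Thomassé, 2015). We check that the same bound holds for the dual dimension.

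Suppose that the vertices shatter $n$ balls, with centers $a_i$ and integer radii $r_i$. Put $r=1+\max_ir_i$. Attach to each $a_i$ a new pendant path of length $r-r_i$, ending at $a_i'$. The enlarged graph is still $K_t$-minor-free. An original vertex $x$ lies in the $i$th ball exactly when $a_i'$ is within distance $r$ of $x$. So balls of the enlarged graph shatter $\{a_1',\dots,a_n'\}$, and $n\le t-1$. Apply Theorem 1. ∎
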